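# The order of the polyhedral Frobenius number, with applications to integer optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P=\{x\in\mathbb R^n \mid Ax\le b\}$, where $A$ is an integer matrix with sub-determinants bounded by $\Delta$, and let $W\in\mathbb Z^{d\times n}$ have entries bounded by $\omega$. Adjiashvili, Oertel and Weismantel proved that, at distance at least $\gamma$ from the boundary of $WP$, the set $W(P\cap\mathbb Z^n)$ is a union of affine lattices of determinant at most $\delta$, where $\gamma$ and $\delta$ are polynomial in $n,\Delta,\omega$ for fixed $d$.

We show that one can take $\gamma=O_d(\Delta^2(n\omega)^{d+1})$ and $\delta=O_d(\Delta(n\omega)^d)$, and we give matching examples for all $\Delta$, $\omega$ and $n\ge 4d$. In this range, the worst-case polyhedral Frobenius number is thus determined up to a factor depending only on $d$. With an additional factor $n^2$ in $\gamma$, the cosets of a single explicit lattice suffice. As an application, given a bound $\Delta$, a minimizer of $f(Wx)$ over $P\cap\mathbb Z^n$, if one exists, can be found with $(2dn\Delta\omega)^{O(d^2)}$ calls to an integer feasibility oracle and a $d$-dimensional optimization oracle.

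## 1 Introduction

Many non-linear integer programs have a large number of variables but an objective that depends on only a few linear forms. Such a program can be written as

$$\min\{f(Wx)\mid x\in\mathcal F\},\qquad \mathcal F=P\cap\mathbb Z^n,\quad P=\{x\in\mathbb R^n\mid Ax\le b\},\tag{1}$$

with $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$, $W\in\mathbb Z^{d\times n}$ and $f:\mathbb R^d\to\mathbb R$. Throughout, the positive integers $\Delta$ and $\omega$ bound the absolute values of the sub-determinants of $A$ and of the entries of $W$, respectively. Adjiashvili, Oertel and Weismantel [1] reduced Problem (1) to two simpler tasks.

**Definition 1** (oracles)**.**

- *Given $y\in\mathbb Z^d$, the fiber oracle finds $x\in\mathcal F$ with $Wx=y$ or reports that there is none.*
- *Given a rational polyhedron in $\mathbb R^d$ and an affine sub-lattice of $\mathbb Z^d$, the optimization oracle finds a minimizer of $f$ on their intersection or reports that there is none.*

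Their reduction is polynomial in $n,\Delta,\omega$ for fixed $d$. It recurses through $d$ levels of hyperplane sections, and no exponent is stated. Our algorithmic result avoids the recursion and holds for variable $d$.

**Theorem 2.** *There is an algorithm that, given $A,b,W$ and $\Delta$, returns an optimal solution of (1) whenever one exists. It makes $(2dn\Delta\omega)^{O(d^2)}$ oracle calls. Its remaining work is $(2dn\Delta\omega)^{O(d^2)}$ times a polynomial in the input length.*

Results of this kind rest on a comparison of the two sets

$$\mathcal R=W\mathcal F\qquad\text{and}\qquad Q=WP.$$

The points of $(Q\cap\mathbb Z^d)\setminus\mathcal R$ are called *holes*. For $d=1$, $P=\mathbb R^n_+$ and positive coprime weights, finding the last hole is the Frobenius problem. For general $P$, holes can occur at any depth, and the question is at what depth they begin to follow a pattern. Let $\|\cdot\|$ be the maximum norm, let $B(\alpha)$ be its ball of radius $\alpha$ about the origin, and put $Q_\gamma=\{y\mid y+B(\gamma)\subset Q\}$.

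**Definition 3** ([1])**.** *The set $\mathcal R$ is $\delta$-regular with respect to $Q_\gamma$ if $\mathcal R\cap Q_\gamma=\bigcup_i\Lambda_i\cap Q_\gamma$ for some full-dimensional affine sub-lattices $\Lambda_i\subset\mathbb Z^d$ of determinant at most $\delta$. The polyhedral Frobenius number $F(A,W)$ is the infimum of $\max\{\gamma,\delta\}$ over the pairs for which this holds for every $b\in\mathbb Z^m$.*

**Theorem 4** (Adjiashvili, Oertel and Weismantel [1, Theorem 7])**.** *For fixed $d$, the number $F(A,W)$ is bounded by a polynomial in $n$, $\Delta$ and $\omega$.*

The proof in [1] gives $\delta$ of order $(n\Delta\omega)^d$. Its value of $\gamma$, which is not made explicit, has the number of vertices of $Q$ among its factors.

More precise results are known in special cases. For $P=\mathbb R^n_+$, the bound of Aliev and Henk [2] on the diagonal Frobenius number was improved by Bach, Eisenbrand, Rothvoss and Weismantel [3] and by Gribanov, Malyshev and Pardalos [10]. The latter paper also treats inequality systems in which some point has large slack in every constraint, a condition that depth in $Q$ does not imply. For the cube, Chen, Hu, Mao and Zhang [4] describe the subset sums of dense sets of vectors. On the algorithmic side, exponents $O(d^2)$ were obtained for orthants in [3] and for boxes in [7], and an exponent linear in $d$ is known for linear objectives over boxes with $d$ equations [5]. We know of no earlier improvement of Theorem 4 for general $A$.

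To state our results, let $D$ be the largest absolute sub-determinant of $\binom AW$. Let $\kappa$ be the largest among those that use at most one row of $W$. We count the empty determinant, so $1\le\kappa\le D$. Laplace expansion along $k$ rows of $W$ and Hadamard's inequality bound a sub-determinant by $\binom nk k^{k/2}\omega^k\Delta\le\Delta(n\omega)^k$. Hence

$$\kappa\le n\Delta\omega,\qquad D\le\Delta(n\omega)^d.\tag{2}$$

Put $\nu=n^{\min\{d,2\}}$. The following is our main result.

**Theorem 5.** *For every $d$ there is a constant $C(d)$ such that, for all $A,b,W$, the set $\mathcal R$ is $\delta$-regular with respect to $Q_\gamma$ for*

$$\delta=2(4d+4)^dD,\qquad \gamma=C(d)\,\kappa\,(D+\nu).$$

*In particular, $\delta=O_d(\Delta(n\omega)^d)$ and $F(A,W)=O_d(\Delta^2(n\omega)^{d+1})$.*

The last two estimates are sharp in $n$, $\Delta$ and $\omega$ simultaneously.

**Theorem 6.** *For all positive integers $d,\Delta,\omega$ and $n\ge4d$, there are matrices $A,W$ with these parameters such that*

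$$F(A,W)\ge\frac{\Delta^2}{20}\Big(\frac{n\omega}{2d}\Big)^{d+1}.$$

*Moreover, every pair $(\gamma,\delta)$ that is valid for all $b$ has $\delta\ge\Delta\,(n\omega/(2d))^d$.*

Definition 3 permits unrelated lattices, and the proof of Theorem 5 does not compute them. At a somewhat larger depth, one explicit lattice is enough.

**Theorem 7.** *Let $\bar D\ge D$ be an integer, let $\gamma\ge2n^2\kappa\bar D$, and suppose that $Q_\gamma\ne\emptyset$. Put*

$$I=\Big\{j \;\Big|\; \sup_{x\in P}(b_j-A_jx)<2n\bar D\Big\},\qquad L=\{Wx\mid x\in\mathbb Z^n,\ A_Ix=0\}.$$

*Then $L$ has rank $d$ and determinant at most $D$, and $\mathcal R\cap Q_\gamma=(\mathcal R+L)\cap Q_\gamma$. Given $\bar D$, a basis of $L$ can be computed in polynomial time, also for variable $d$.*

In particular, $F(A,W)\le2n^2D^2$ in every dimension. We do not optimize $C(d)$, and we do not claim that the factor $n^2$ in Theorem 7 or the exponent in Theorem 2 is best possible.

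Sections 2, 3 and 4 contain the proofs of Theorems 5, 6 and 7. In Section 5 we derive Theorem 2 from Theorem 7.

## 2 A proof of Theorem 5

We first show that every deep point of $\mathcal R$ is surrounded, within $\mathcal R$, by a large piece of an affine lattice (Lemma 13). We then move this piece through $Q_\gamma$.

The piece is built from steps whose images have length $O_d(\kappa)$, and we can afford about $D$ such steps. A box of side $\kappa$ contains about $\kappa^d$ integer points, so each step should gain about $\kappa^d/D$ new points. Lemmas 10 and 11 supply steps that are varied enough for this.

Several tools are borrowed. Conformal decompositions are used as in Cook, Gerards, Schrijver and Tardos [6] and in [1]. The sampling in Lemma 11 follows Schechtman's empirical method [14]. The growth argument in Lemma 12 adapts those of Erdős and Heilbronn [8] and Olson [13], and its final rounding step appears in [4]. The deletion of exceptional vectors in Lemma 13 is familiar from dense subset sum [9].

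We begin with notation. For vectors, $|\cdot|$, $(\cdot)^+$ and inequalities are meant componentwise. In this section, lattices are full-rank sub-lattices of $\mathbb Z^d$. We fix

$$r=(d+1)\kappa,\qquad\delta=2(4d+4)^dD,$$

and call a lattice *admissible* if it has determinant at most $\delta$ and is generated by vectors in $B(r)$. We use two elementary facts.

- **(F1)** A lattice containing $d$ independent vectors of $B(\alpha)$ has a fundamental domain inside $B(d\alpha)$. In particular, it has a point within distance $d\alpha$ of every point of $\mathbb R^d$.
- **(F2)** If $\det L\le\delta$, then every finite family in $\mathbb Z^d$ has a subfamily with fewer than $\delta$ members and the same sum modulo $L$. To see this, repeatedly delete the terms between two congruent partial sums.

A *circuit* is a primitive integer vector spanning a line that is the kernel of some rows of $A$ and of the identity matrix. Appending unit rows, or negatives of rows, to $A$ changes neither the circuits nor $\kappa$ and $D$. A vector $u$ is *conformal* to $x$ if each $A_ju$ is zero or has the sign of $A_jx$.

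**Lemma 8.**

*(a) Every circuit $u$ satisfies $\|Wu\|\le\kappa$. Every $x\in\mathbb R^n$ is a positive combination of at most $n$ circuits conformal to $x$.*

*(b) If $Wx=0$, then $x$ is a positive combination of at most $n$ integer vectors $u$ conformal to $x$ with $Wu=0$ and $\|Au\|\le D$.*

*(c) If $V$ is the kernel of some rows of $A$ and $WV=\mathbb R^d$, then $\det W(V\cap\mathbb Z^n)\le D$.*

*Proof.* The vectors conformal to $x$ in a closed orthant containing $x$ form a pointed cone. For (b), intersect this cone with $\ker W$. Each extreme ray is spanned by the cofactor vector $u$ of $n-1$ independent defining rows. For any row $a$, the number $au$ is, up to sign, the determinant of these rows and $a$. This gives the bounds in (a) and (b), and Carathéodory's theorem gives the decompositions.

For (c), take independent rows of $A$ defining $V$. Together with the rows of $W$ they are still independent. Complete them by unit rows to a non-singular $n\times n$ matrix $M$. Then $M\mathbb Z^n$ has index at most $D$ in $\mathbb Z^n$. Its intersection with the copy of $\mathbb Z^d$ corresponding to $W$ therefore has index at most $D$ in $\mathbb Z^d$. This intersection is contained in $W(V\cap\mathbb Z^n)$. □

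We will often use the following consequence of conformality. If $x'-x=\sum\lambda_iu_i$ is such a decomposition and $0\le\lambda_i'\le\lambda_i$, then $A_j(x+\sum\lambda_i'u_i)$ lies between $A_jx$ and $A_jx'$ for every $j$.

For a finite family $Y$ in $\mathbb Z^n$, with repetitions allowed, write $Z(Y)=\sum_{u\in Y}[0,1]\,Wu$.

**Lemma 9.** *Let $b'\ge0$ be real, let $P'=\{x\mid Ax\le b'\}$, and suppose that $WP'\supset B(T\kappa)$ with $T>0$. There is a finite family $X$ of circuits with*

$$\sum_{u\in X}(Au)^+\le b',\qquad\Big\|\sum_{u\in X}Wu\Big\|\le2dn\kappa,$$

*such that $Z(Y)\supset B\big((T/(2d^2)-n-s)\kappa\big)$ whenever $Y$ arises from $X$ by deleting at most $s$ members.*

*Proof.* For each of the $2d$ points $\pm T\kappa e_i$, choose a pre-image $x\in P'$ and decompose it as $\sum\lambda_lu_l$ by Lemma 8(a). Put $\lfloor\lambda_l/(2d)\rfloor$ copies of $u_l$ into $X$. Since $\sum\lambda_l(Au_l)^+=(Ax)^+\le b'$, the first inequality holds.

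The images of the copies coming from $\pm T\kappa e_i$ have a sum within distance $n\kappa$ of $\pm T\kappa e_i/(2d)$. This gives the second inequality. It also shows that the support function of $Z(X)$ at $\theta$ is at least $(T/(2d^2)-n)\kappa\|\theta\|_1$. Each deletion lowers it by at most $\kappa\|\theta\|_1$. □

In the next three lemmas, $A$ has rank $n$, and

$$K=\{x\mid |Ax|\le\beta\}$$

for a real vector $\beta\ge0$.

**Lemma 10.** *If $WK\supset B(T\kappa)$ with $T>0$, then there is a finitely supported random vector $h\in\mathbb Z^n$ with*

$$\|Wh\|\le r,\qquad \mathbb E|Ah|\le\frac{d+1}{T}\beta,\qquad\Pr[Wh=v]\le\frac{D}{(2\kappa)^d}\ \text{ for all }v.$$

*Proof.* Call $H\subset\mathbb Z^n$ *good* if $W$ maps it injectively into $B(r)$ and $|H|\ge(2\kappa)^d/D$. Let $a(H)$ be the average of $|Ah|$ over $H$, and put $\beta'=(d+1)\beta/T$. A mixture of uniform distributions on good sets proves the lemma, provided that

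$$\beta'\in\operatorname{conv}\{a(H)\mid H\text{ good}\}+\mathbb R^m_+.$$

The vectors $a(H)$ are non-negative and have a common denominator, since $|H|$ is bounded. By Dickson's lemma only finitely many of them are minimal, so the right-hand side is a polyhedron. A separating functional would be non-negative and could be perturbed to a positive one. It therefore suffices to find, for each $\pi>0$, a good set $H$ with $\pi^{\mathsf T}a(H)\le\pi^{\mathsf T}\beta'$.

Consider the norm $\|x\|_\pi=\pi^{\mathsf T}|Ax|$. For $v\in\mathbb R^d$, let $x(v)$ be the solution of $Wx=v$ that minimizes $(\|x\|_\pi,x_1,\dots,x_n)$ lexicographically. The hypothesis gives

$$\|x(v)\|_\pi\le\frac{\pi^{\mathsf T}\beta}{T\kappa}\|v\|.\tag{3}$$

Let $\sigma(v)$ be the cone of vectors conformal to $x(v)$. It is a closed cell of the arrangement of the hyperplanes $A_jx=0$. The norm $\|\cdot\|_\pi$ is linear on it, and $x(v)$ lies in its relative interior.

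We claim that $x(Wx')=x'$ for every $x'\in\sigma(v)$. Put $x''=x(Wx')$, and choose $\varepsilon>0$ with $x(v)-\varepsilon x'\in\sigma(v)$. The point $x(v)+\varepsilon(x''-x')$ has image $v$, and its norm is at most

$$\|x(v)\|_\pi+\varepsilon(\|x''\|_\pi-\|x'\|_\pi).$$

If $x''\neq x'$, this point is lexicographically better than $x(v)$. The claim follows.

Thus $W$ maps the union of the finitely many cones $\sigma(v)$ bijectively onto $\mathbb R^d$. Triangulate the $d$-dimensional ones into cones spanned by $d$ circuits $u_1,\dots,u_d$. Partition the relative interior of each such cone into the parallelepipeds

$$\Pi=\sum_{i=1}^d(k_i,k_i+1]\,u_i,\qquad k\in\mathbb Z^d_+.$$

The sets $W\Pi$ are disjoint, have diameter at most $d\kappa$, and cover $\mathbb R^d$ up to a null set. The linear span $V$ of $\Pi$ is the span of a cell, hence the kernel of some rows of $A$. By Lemma 8(c),

$$|\Pi\cap\mathbb Z^n|=\frac{\operatorname{vol}(W\Pi)}{\det W(V\cap\mathbb Z^n)}\ge\frac{\operatorname{vol}(W\Pi)}D.$$

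Let $H$ consist of the integer points of all $\Pi$ for which $W\Pi$ meets $B(\kappa)$. Then $H$ is good. Every $h\in H$ equals $x(Wh)$, so (3) gives $\|h\|_\pi\le\pi^{\mathsf T}\beta'$. □

**Lemma 11.** *Let $k$ be a positive integer, and suppose that $WK\supset B(T\kappa)$ with $T\ge32(d+1)\max\{k,\nu\}$. There is a random vector $h\in\mathbb Z^n$ with $\|Wh\|\le r$ and $\Pr[Wh=v]\le D/\kappa^d$ for all $v$, such that independent copies $h_1,\dots,h_k$ satisfy*

$$\Pr\Big[\sum_{t=1}^k|Ah_t|\le\beta\Big]\ge\frac34.$$

*Proof.* If $d=1$, then $D=\kappa$ and we take $h=0$. Let $d\ge2$, so that $\nu=n^2$. Put $\tau=2(d+1)/T$ and start with the vector $h$ of Lemma 10. It lies in the space $V=\{x\mid A_jx=0\text{ whenever }\beta_j=0\}$. On $V$, the body $K$ defines a norm $\|\cdot\|_K$ whose dual unit ball is

$$K^\circ=\operatorname{conv}\{\pm A_j/\beta_j\mid\beta_j>0\}.$$

Among the functionals $A_j/\beta_j$, choose a basis $(a_i)$ of the dual of $V$ with maximal absolute determinant. By Cramer's rule, the others have coefficients in $[-1,1]$ in this basis. Hence $\|h\|_K\le\sum_i|a_ih|$ and $\mathbb E\|h\|_K\le n\tau/2$.

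Condition on the event $\|h\|_K\le n\tau$, which has probability at least $1/2$. The point probabilities of $Wh$ are now at most $D/\kappa^d$, and

$$|ah|\le n\tau,\qquad\mathbb E|ah|\le\tau\qquad\text{for all }a\in K^\circ.$$

Consider the seminorm $p(a)=\sum_t|ah_t|$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\,e^{p(a)/(n\tau)}\le e^{2k/n}$ for $a\in K^\circ$. Using $k,n^2\le1/(16\tau)$, we get

$$\Pr[p(a)>1/2]\le e^{2k/n-1/(2n\tau)}\le e^{-3/(8n\tau)}\le e^{-6n}.$$

The ball $K^\circ$ has a $\frac12$-net, in its own norm, of size at most $5^n$. With probability at least $1-5^ne^{-6n}\ge3/4$, we have $p\le1/2$ on the net. In that event $\max_{K^\circ}p\le\frac12+\frac12\max_{K^\circ}p$, so $p\le1$ on $K^\circ$. □

We can now treat symmetric polytopes.

**Lemma 12.** *There is a constant $C_1=C_1(d)$ with the following property. If $\rho\ge1$ and $WK\supset B(C_1(D+\nu+\rho)\kappa)$, then $L\cap B(\rho\kappa)\subset W(K\cap\mathbb Z^n)$ for some admissible lattice $L$.*

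*Proof.* After rescaling $K$ and $C_1$, it suffices to prove the conclusion with $7K$ in place of $K$. Put

$$M=\max\{1,\kappa^d/D\},\qquad c_0=2^{d+2},\qquad\varepsilon=1/(50c_0^2).$$

For a finite non-empty set $S\subset\mathbb Z^d$, define

$$\Phi(S)=\max_{p\in\mathbb Z^d}\sum_{s\in S}2^{-\|s-p\|/r},\qquad\eta(S)=\varepsilon\min\{\Phi(S),M\}.$$

The function $\Phi$ is monotone, and $1\le\Phi(S)=O_d(\kappa^d)$. To *apply* a vector $a\in\mathbb Z^d\cap B(r)$ means to replace $S$ by $S+\{-a,0,a\}$. Call $a$ *useful* if applying it raises $\Phi$ by at least $\eta(S)$.

A useful application multiplies $\Phi$ by at least $1+\varepsilon$ while $\Phi<M$, and adds at least $\varepsilon M$ afterwards. So the number of useful applications in any sequence is $O_d(1+\log M+\kappa^d/M)$. Since $\log M\le d\log D$, it is at most some integer $k_0=O_d(D)$.

Let $C_1$ be large. Lemma 9, applied to the system $\pm Ax\le\beta$, gives a family $X$ whose subset sums lie in $K$ and which satisfies $\sum_X|Au|\le2\beta$. Moreover, $Z(Y)\supset B(\rho\kappa)$ whenever $Y$ omits at most $k_0$ members of $X$. Let $h_1,h_2,\dots$ be independent copies of the vector $h$ given by Lemma 11 for $k=4k_0$.

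Start with $S=\{0\}$ and repeat the following.

1. If $Wu$ is useful for an unused member $u$ of $X$, apply $Wu$ and mark $u$ as used.
2. Otherwise, if $Wh$ is useful with probability at least $1/2$, draw the next $h_t$ and apply $Wh_t$.
3. Otherwise, stop.

Each draw is useful with conditional probability at least $1/2$, so the expected number of draws is at most $2k_0$. With probability at least $1/2$, the process stops after at most $k$ draws. We may therefore fix an outcome in which this happens and also $\sum_{t\le k}|Ah_t|\le\beta$. The final set $S$ then lies in $W(3K\cap\mathbb Z^n)$.

Write $\Phi=\Phi(S)$ and $\eta=\eta(S)$. Let $Y$ be the family of unused members of $X$, and let $\Omega=-\Omega$ be the set of vectors in $\mathbb Z^d\cap B(r)$ that are not useful for $S$. Since the process has stopped, $WY\subset\Omega$ and $\Pr[Wh\in\Omega]>1/2$. The point probabilities of $Wh$ are at most $1/M$, so $|\Omega|\ge M/2$.

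Let $L$ be generated by $\Omega$. It contains $d$ independent vectors of $WY\subset B(\kappa)$. The translates by $\Omega$ of the fundamental domain in (F1) are disjoint and lie in $B(2r)$. Hence $\det L\le2(4r)^d/M\le\delta$, and $L$ is admissible.

**Claim.** $L\cap B(d\kappa)\subset S-S$.

*Proof of the Claim.* Let $p$ attain the maximum defining $\Phi$. Give each $s\in\mathbb Z^d$ the weight $2^{-\|s-p\|/r}$, so that $S$ has weight $\Phi$. For $a\in\Omega$, the set $(S+a)\setminus S$ has weight less than $\eta$. Put $R=(d+2)r$, and let $\ell(w)$ be the weight of $\{s\in S\mid s+w\notin S\}$. We need two estimates.

First, suppose that $w=a_1+\dots+a_i$ with $a_l\in\Omega$ and with all partial sums $q_l$ in $B(R)$. Then

$$\ell(w)\le c_0\,i\,\eta.\tag{4}$$

Indeed, for $s\in S$ with $s+w\notin S$, take the first $l$ with $s+q_l\notin S$. Then $s+q_l\in(S+a_l)\setminus S$, and the weight of $s$ is at most $c_0$ times that of $s+q_l$. Summing over $s$ for each $l$ gives (4).

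Second, by the choice of $p$, every ball of radius $R$ with integer center contains at most $c_0\Phi$ points of $S$. Therefore $\sum_{w\in\mathbb Z^d\cap B(R)}(\Phi-\ell(w))\le c_0\Phi^2$, and so

$$\big|\{w\in\mathbb Z^d\cap B(R)\mid\ell(w)\le\Phi/2\}\big|\le2c_0\Phi.\tag{5}$$

Now suppose that $v\in L\cap B(d\kappa)$ is not in $S-S$, so that $\ell(v)=\Phi$. Write $v=a_1+\dots+a_j$ with $a_l\in\Omega$ and $j$ minimal. The Steinitz lemma [11] states that vectors in $\mathbb R^d$ of norm at most $r$ with sum zero can be ordered so that all partial sums have norm at most $dr$. Apply it to $a_1,\dots,a_j,-v$ and then remove $-v$. The resulting partial sums $q_0=0,q_1,\dots,q_j$ lie in $B((d+1)r)$.

Put $j_0=\lfloor\Phi/(2c_0\eta)\rfloor$. By (4) we have $j\ge j_0$, and $\eta\le\varepsilon\Phi$ gives $j_0\ge\Phi/(4c_0\eta)$. Consider the sets $q_i+\Omega$ with $0\le i<j_0$ and $3\mid i$. They are disjoint, since otherwise three or more terms of the representation of $v$ could be replaced by two. By (4), all their elements are counted in (5). But their total size is at least

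$$\frac{j_0}{3}\cdot\frac M2\ge\frac{\Phi M}{24c_0\eta}\ge\frac{\Phi}{24c_0\varepsilon}>2c_0\Phi,$$

a contradiction. □

Finally, let $v\in L\cap B(\rho\kappa)\subset Z(Y)$. A vertex of $\{\lambda\in[0,1]^Y\mid\sum\lambda_uWu=v\}$ has at most $d$ fractional coordinates. Rounding it down gives a subset sum $g\in K$ of $Y$ with $v-Wg\in L\cap B(d\kappa)$. By the Claim, $v\in Wg+S-S\subset W(7K\cap\mathbb Z^n)$. □

Next we remove the symmetry. The origin may now lie on the boundary of the polyhedron, and $A$ may have any rank.

**Lemma 13.** *There is a constant $C_2=C_2(d)$ with the following property. Let $b'\ge0$ be real, let $P'=\{x\mid Ax\le b'\}$, and let $\rho\ge1$. If $WP'\supset B(C_2(D+\nu+\rho)\kappa)$, then $L\cap B(\rho\kappa)\subset W(P'\cap\mathbb Z^n)$ for some admissible lattice $L$.*

*Proof.* Put $\rho'=\rho+2dn+(d+1)\delta$. Apply Lemma 9 to $P'/3$ to obtain $X$. If $C_2$ is large, then

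$$Z(Y)\supset B(C_1(D+\nu+\rho')\kappa)\tag{6}$$

whenever $Y$ omits at most $(d+1)\delta$ members of $X$.

We prune the family, starting with $Y=X$. Let $G$ denote the group generated by $WY$. For a lattice $L$, let $\Sigma_L$ be the set of integer vectors congruent modulo $L$ to a subset sum of $WY$, and let $H_L=\{w\mid\Sigma_L+w=\Sigma_L\}\supset L$. As long as there is a lattice $L$ with $\det L\le\delta$ and $G\not\subset H_L$, delete from $Y$ all $u$ with $Wu\notin H_L$.

Consider one such step, and put $q=[G:G\cap H_L]$, so that $2\le q\le\delta$. Build the subset sums of $WY$ modulo $H_L$ by adding one member at a time. Each member outside $H_L$ strictly enlarges the current set, because otherwise it would stabilize that set and hence $\Sigma_L$. There are at most $q$ classes, so the step deletes at most $q-1$ members.

We show by induction that at most $d\delta$ members are deleted in total. If this holds before a step, then (6) holds after it. So the new group $G$ has full rank, and $\det G\le(\sqrt d\,\kappa)^d\le\delta^d$. Each step has multiplied $\det G$ by at least its value of $q$. Since $(q-1)/\log q$ is increasing, the steps so far satisfy

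$$\sum(q-1)\le\frac{\delta}{\log\delta}\sum\log q\le d\delta.$$

Let $Y$ be the final family, and put $g=\sum_{u\in Y}u$. Let $\tilde A$ be $A$ with the unit rows appended, and let

$$K=\Big\{x \;\Big|\; |\tilde Ax|\le\sum_{u\in Y}|\tilde Au|\Big\}.$$

Then $WK\supset Z(Y)$. By (6) and Lemma 12, there is an admissible $L$ with $L\cap B(\rho'\kappa)\subset W(K\cap\mathbb Z^n)$.

Since the pruning has ended, $\Sigma_L$ is invariant under $G$, and so it contains $-Wg$. By (F2), there is a sum $g'$ of fewer than $\delta$ members of $Y$ with $W(g+g')\in L$. Moreover, $\|W(g+g')\|\le(2dn+d\delta+\delta)\kappa$. Every $v\in L\cap B(\rho\kappa)$ can therefore be written as $W(g+g'+x)$ with $x\in K\cap\mathbb Z^n$. This pre-image lies in $P'$, because

$$A(g+g'+x)\le\sum_{u\in Y}\big(Au+(Au)^++|Au|\big)=3\sum_{u\in Y}(Au)^+\le b'.\qquad\square$$

It remains to pass from this local statement to all of $Q_\gamma$. The local lattice may change along the way. At each step we use the old lattice to correct the residue modulo the new one.

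*Proof of Theorem 5.* Define $\rho$ by $\rho\kappa=(\delta+2d+1)r$. Since $\rho=O_d(D)$, we can choose $C(d)$ so that

$$\gamma\ge dr+6C_2(D+\nu+\rho)\kappa.$$

Say that $z\in\mathcal F$ *carries $L$ with margin $t$* if every $v\in L\cap B(\rho\kappa)$ has a lift $s\in\mathbb Z^n$ with $Ws=v$ and $z+ts\in P$. If $Wz$ is within distance $dr$ of a point of $Q_\gamma$, then Lemma 13 applies to $(P-z)/6$. Such a point $z$ therefore carries some admissible lattice with margin $6$, and by convexity also with margin $2$.

Let $z_0\in\mathcal F$ with $Wz_0\in Q_\gamma$, and let $L_0$ be such a lattice for $z_0$. It suffices to show that every $y\in(Wz_0+L_0)\cap Q_\gamma$ belongs to $\mathcal R$. Since $Q_\gamma$ is convex, it contains points $p_0=Wz_0,p_1,\dots,p_l=y$ with $\|p_{i+1}-p_i\|\le r$.

We claim that for each $i$ there are $z\in\mathcal F$ and an admissible $L$ such that

$$z\text{ carries }L\text{ with margin }2,\qquad y-Wz\in L,\qquad\|Wz-p_i\|\le dr.\tag{7}$$

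For $i=0$, take $z_0$ and $L_0$. Suppose that (7) holds for some $i<l$. Then $z$ also carries an admissible lattice $L'$ with margin $6$.

The vector $y-Wz$ is a sum of elements of $L\cap B(r)$. By (F2), there is $v\in L\cap B(\delta r)$ with $y-Wz-v\in L'$. By (F1), there is $v'\in L'$ within distance $dr$ of $p_{i+1}-Wz-v$. It satisfies $\|v'\|\le(\delta+2d+1)r=\rho\kappa$.

Choose integer lifts $s$ of $v$ and $s'$ of $v'$ with $z+2s\in P$ and $z+6s'\in P$. Put $z'=z+s+s'$. Then $y-Wz'\in L'$ and $\|Wz'-p_{i+1}\|\le dr$. For every $s''$ with $z+6s''\in P$, we have

$$z'+2s''=\tfrac12(z+2s)+\tfrac16(z+6s')+\tfrac13(z+6s'')\in P.$$

Taking $s''=0$ shows that $z'\in\mathcal F$. Letting $s''$ range over the lifts of $L'\cap B(\rho\kappa)$ shows that $z'$ carries $L'$ with margin $2$. This proves (7) for $i+1$.

For $i=l$, we get $y-Wz\in L\cap B(dr)$. This vector has an integer lift $s$ with $z+2s\in P$. Hence $z+s\in\mathcal F$ and $y=W(z+s)\in\mathcal R$. □

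## 3 A proof of Theorem 6

We encode a coin problem with two large denominations and a limited supply of coins. Put

$$k=\lfloor(n-1)/d\rfloor-1,\qquad N=k\omega,\qquad q=\Delta N^d,\qquad M=(q^2)!-1.$$

Since $n\ge4d$, we have $k\ge n/(2d)\ge2$.

We use the variables $s,a_1,\dots,a_d$ and $u_{i,l}$ for $1\le i\le d$ and $1\le l\le k$. These are $1+d(k+1)\le n$ variables, and any remaining ones are fixed to zero. The constraints are

$$0\le s-a_d\le M,\qquad0\le a_d\le q-1,$$

$$u_{1,1}=\Delta s,\qquad u_{i,1}=a_{i-1}\ \ (i\ge2),\qquad u_{i,l+1}=u_{i,l}\ \ (l<k).$$

Keep one row from each pair of opposite rows. The bipartite graph of the non-zero entries is then a forest, so each sub-determinant has at most one non-zero term. One entry has absolute value $\Delta$, and all other non-zero entries are $\pm1$. Hence the largest absolute sub-determinant is $\Delta$.

Define $y=Wx$ by

$$y_1=a_1+\omega\sum_lu_{1,l},\qquad y_i=a_i-\omega\sum_lu_{i,l}\quad(i\ge2).$$

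On $P$, this reads $y_1=a_1+N\Delta s$ and $y_i=a_i-Na_{i-1}$. The functional $\varphi(y)=\sum_iN^{d-i}y_i$ therefore equals $qs+a_d$. Conversely, any $y,s,a_d$ with $\varphi(y)=qs+a_d$ determine the other variables, and they do so integrally if they are integral. Thus

$$\mathcal R=\{y\in\mathbb Z^d\mid\varphi(y)=qx+(q+1)a\text{ for integers }0\le x\le M,\ 0\le a<q\},$$

$$Q_\gamma=\{y\mid g\le\varphi(y)\le qM+q^2-1-g\},\qquad g=\gamma\sum_{i=1}^dN^{d-i}\le2\gamma N^{d-1}.$$

*Proof of Theorem 6.* Suppose that $\mathcal R$ is $\delta$-regular with respect to $Q_\gamma$, and assume that

$$2g+\delta\le q^2-q-1.\tag{8}$$

The point $q^2e_d$ lies in $\mathcal R\cap Q_\gamma$. So there is an affine lattice $\Lambda$ of determinant $t\le\delta$ with $\Lambda\cap Q_\gamma\subset\mathcal R$. It is invariant under translation by $te_d$, and hence contains a point $y$ with $g\le\varphi(y)\le g+\delta$. Since $t$ divides $M+1$, it also contains $y'=y+q(M+1)e_d$. By (8), both points lie in $Q_\gamma$, and hence in $\mathcal R$.

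The values $\varphi(y)$ and $\varphi(y')$ are congruent modulo $q$. Their representations therefore use the same $a$, and so they differ by at most $qM$. This is a contradiction. Hence (8) fails, and

$$5N^{d-1}\max\{\gamma,\delta\}\ge2g+\delta>q^2-q-1\ge q^2/4.$$

This gives $F(A,W)\ge\Delta^2N^{d+1}/20$.

For the bound on $\delta$, change $b$ so that $a_d=0$ and $M$ is large in terms of $\gamma$ and $\delta$. Then $\mathcal R$ meets $Q_\gamma$ and lies in the lattice $L=\{y\in\mathbb Z^d\mid q\text{ divides }\varphi(y)\}$, which has determinant $q$. Let $\Lambda$, of determinant $t\le\delta$, be one of the affine lattices in Definition 3. Each point of $\Lambda$ can be moved into $Q_\gamma$ by a multiple of $qte_d$. Hence $\Lambda\subset L$ and $\delta\ge q=\Delta N^d$. □

## 4 A proof of Theorem 7

We show that the constraints outside $I$ do not affect $\mathcal R\cap Q_\gamma$. The idea of removing wide constraints one at a time appears, for congruency-constrained totally unimodular systems, in Nägele, Santiago and Zenklusen [12, Lemma 10]. Here we also need that a constraint which is wide on $P$ has large slack somewhere in every deep fiber.

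*Proof of Theorem 7.* Put $t=n\bar D$, so that $\gamma\ge2nt\kappa$.

**Claim 1.** For $y\in Q_\gamma$ and $j\notin I$, there is $x^*\in P$ with $Wx^*=y$ and $A_jx^*\le b_j-t$.

*Proof of Claim 1.* Take $x\in P$ with $Wx=y$. We may assume that its slack in row $j$ is less than $t$. Take $x'\in P$ with slack at least $2t$ in that row, and decompose $x'-x$ by Lemma 8(a). Keep only the circuits $u$ with $A_ju\le-1$, and scale their coefficients down until adding them to $x$ gives slack exactly $2t$. These coefficients have sum at most $2t$. The resulting point $x''\in P$ therefore has $\|Wx''-y\|\le2t\kappa\le\gamma$. Hence $2y-Wx''$ has a pre-image in $P$. Let $x^*$ be the midpoint of this pre-image and $x''$. □

**Claim 2.** If $z\in\mathbb Z^n$, $A_Iz\le b_I$ and $y=Wz\in Q_\gamma$, then $y\in\mathcal R$.

*Proof of Claim 2.* Suppose that $z$ violates row $j$. Take $x^*$ from Claim 1, and write $x^*-z=\sum\lambda_iu_i$ by Lemma 8(b). The integer point $z'=z+\sum\lfloor\lambda_i\rfloor u_i$ has image $y$. By conformality, it satisfies every constraint that $z$ satisfies. In addition, $A_jz'\le A_jx^*+nD\le b_j$. Repeating this step yields a feasible point. □

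Every point of $\mathcal R+L$ has an integer pre-image $z$ with $A_Iz\le b_I$. So Claim 2 gives $\mathcal R\cap Q_\gamma=(\mathcal R+L)\cap Q_\gamma$.

Suppose that some $\theta\ne0$ is orthogonal to $W\ker A_I$. For $x,x'\in P$, decompose $x'-x$ by Lemma 8(a). A circuit $u$ with $A_Iu\ne0$ has coefficient less than $2t$, by conformality and the definition of $I$. The other circuits satisfy $\theta^{\mathsf T}Wu=0$. Thus

$$|\theta^{\mathsf T}W(x'-x)|\le2nt\kappa\|\theta\|_1\le\gamma\|\theta\|_1.$$

This is impossible, because $Q$ contains a translate of $B(\gamma)$. Hence $W\ker A_I=\mathbb R^d$, and Lemma 8(c) gives $\det L\le D$.

Finally, $I$ is found by solving $m$ linear programs, and a basis of $L$ by Hermite normal form computations. □

## 5 Applications to non-linear integer optimization

We cover all of $Q\cap\mathbb Z^d$, including the region near the boundary, by sets on which membership in $\mathcal R$ is constant. To do so, we show that every point is deep in one of a short list of affine sections of $Q$. We may assume that $P\neq\emptyset$. Put

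$$c=n\Delta\omega,\qquad\mu=(dc)^d,\qquad\mathcal C=\mathbb Z^d\cap B(c),\qquad\Theta=\mathbb Z^d\cap B(d\mu).$$

The image of every circuit lies in $\mathcal C$, and every minor of a matrix with columns in $\mathcal C$ has absolute value at most $\mu$.

For $\mathcal C'\subset\mathcal C$, consider the dual cone $\{\theta\mid\theta^{\mathsf T}w\ge0\text{ for all }w\in\mathcal C'\}$. By Cramer's rule, applied in each orthant, it is generated by integer vectors in $B(\mu)$. The sum of a maximal independent set of these generators lies in its relative interior. So this relative interior meets $\Theta$.

Let $\Theta_0$ be the set of $\theta\in\Theta$ for which $\theta^{\mathsf T}Wx$ is bounded below on $P$. For each $\theta\in\Theta_0$, compute a minimizer $x_\theta$ by linear programming.

**Lemma 14.** $Q=\{y\mid\theta^{\mathsf T}y\ge\theta^{\mathsf T}Wx_\theta\text{ for all }\theta\in\Theta_0\}$.

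*Proof.* The inequalities are valid for $Q$. Let $y\notin Q$, and let $p$ be the point of $Q$ nearest to $y$ in the Euclidean norm. By Lemma 8(a), the cone of feasible directions of $Q$ at $p$ is generated by a subset of $\mathcal C$. It does not contain $y-p$. So some generator $\theta\in\Theta$ of its dual cone has $\theta^{\mathsf T}y<\theta^{\mathsf T}p=\theta^{\mathsf T}Wx_\theta$. □

**Lemma 15.** *Within the time bound of Theorem 2, one can compute $(2dn\Delta\omega)^{O(d^2)}$ sets with union $Q\cap\mathbb Z^d$, each the intersection of a rational polyhedron with an affine lattice, such that each set is contained in $\mathcal R$ or disjoint from $\mathcal R$.*

*Proof.* Put

$$\bar D=\Delta((n+d)c)^d,\qquad\bar\gamma=2(n+d)^2\bar D^2,\qquad\Gamma=d^2\mu\bar\gamma.$$

All three numbers are $(2dn\Delta\omega)^{O(d)}$. Enumerate all pairs $(E,y_0)$ in which

- $E$ is a $d\times k$ matrix, $0\le k\le d$, with independent columns from $\mathcal C$, and
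- $y_0\in\mathbb Z^d$ is within distance $(n\Gamma+d)c$ of $Wx_\theta$ for some $\theta\in\Theta_0$.

There are $(2dn\Delta\omega)^{O(d^2)}$ such pairs. For $k=0$, output $\{y_0\}\cap Q$. For $k\ge1$, consider the system

$$Ax\le b,\qquad Wx-E\xi=y_0$$

with the projection $(x,\xi)\mapsto\xi$. Its real and integer images are

$$Q'=\{\xi\in\mathbb R^k\mid y_0+E\xi\in Q\},\qquad\mathcal R'=\{\xi\in\mathbb Z^k\mid y_0+E\xi\in\mathcal R\}.$$

Laplace expansion along the rows of $(W,-E)$, as in (2), shows that the parameters $\kappa$ and $D$ of this system are at most $\bar D$. Lemma 14 gives an inequality description of $Q'$. Shifting each inequality by $\bar\gamma$ times the $\ell_1$-norm of its normal gives one of $Q'_{\bar\gamma}$.

If $Q'_{\bar\gamma}\ne\emptyset$, compute the lattice $L'$ of Theorem 7. For each of its at most $\bar D$ cosets $a+L'$, output

$$y_0+E\big(Q'_{\bar\gamma}\cap(a+L')\big).$$

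By Theorem 7, this subset of $Q\cap\mathbb Z^d$ is contained in $\mathcal R$ or disjoint from it. If a full-dimensional lattice is wanted, one can add unit vectors complementary to the columns of $E$ without changing the set.

It remains to show that every $y\in Q\cap\mathbb Z^d$ is covered. Let

$$\mathcal C'=\{w\in\mathcal C\mid y+\Gamma w\in Q\},$$

and let $U$ be the lineality space of $\operatorname{cone}(\mathcal C')$. It is spanned by $\mathcal C'\cap U$. Choose a basis of $U$ from this set as the columns of $E$.

For each column $e$, both $e$ and $-e$ are non-negative combinations of at most $d$ independent vectors of $\mathcal C'$. By Cramer's rule, the coefficients are at most $\mu$. Hence $y\pm\Gamma e/(d\mu)\in Q$, and by convexity

$$y+E\xi\in Q\qquad\text{whenever }\|\xi\|\le\bar\gamma.\tag{9}$$

Choose $\theta\in\Theta$ in the relative interior of the dual cone of $\mathcal C'$. Then $\theta^{\mathsf T}w\ge0$ for $w\in\mathcal C'$, with equality only if $w\in U$.

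Fix $x\in P$ with $Wx=y$. For $x'\in P$, write $x'-x=\sum\lambda_iu_i$ by Lemma 8(a). If $\lambda_i\ge\Gamma$, then $Wu_i\in\mathcal C'$. The other terms have a total image of norm at most $n\Gamma c$. It follows that $\theta\in\Theta_0$.

Now take $x'=x_\theta$. Dropping any one term keeps the point in $P$, so optimality gives $\theta^{\mathsf T}Wu_i\le0$ for all $i$. Hence $Wu_i\in U$ whenever $\lambda_i\ge\Gamma$, and

$$y\in Wx_\theta+U+B(n\Gamma c).$$

Rounding the coordinates of the component in $U$ gives $y=y_0+E\xi$ with $\xi\in\mathbb Z^k$ and $\|y_0-Wx_\theta\|\le(n\Gamma+d)c$. So the pair $(E,y_0)$ was enumerated. If $k=0$, then $y=y_0$. Otherwise $\xi\in Q'_{\bar\gamma}$ by (9). In both cases $y$ is covered. □

*Proof of Theorem 2.* Call the optimization oracle on each set from Lemma 15, and call the fiber oracle on each point it returns. Output the best feasible point found.

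Let $x^*$ be an optimal solution of (1). A set containing $Wx^*$ lies entirely in $\mathcal R$, so $f$ attains its minimum on that set, with value $f(Wx^*)$. The minimizer returned for this set has a feasible pre-image, and the fiber oracle finds one. □

Since the sets in Lemma 15 also cover the holes, we may instead keep the best point that the fiber oracle rejects.

**Corollary 16.** *With the input and within the bounds of Theorem 2, one can find a minimizer of $f$ over the set of holes $(Q\cap\mathbb Z^d)\setminus\mathcal R$ whenever one exists.*
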